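# Rate-Optimal Derivative-Free Optimization under an Unknown Monotone Link Using Level-Set Chords

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-difference (FD) methods for noisy derivative-free optimization (DFO) owe their convergence rates to the smoothness of the objective. We study objectives that are only monotone transforms of a strongly convex function of Hölder smoothness $\beta>2$. The transform is unknown and may be discontinuous, flat or steep. We require only that it at least double over a fixed ratio of scales. We propose a batch algorithm that locates chords of random level sets and extrapolates their midpoints to zero length. It needs the class constants, a bound on the noise variance, and a starting point within a dimension-free radius of the minimizer. It attains the minimax solution error up to a constant factor, for all growth profiles simultaneously and in every dimension $d$, once the budget $\mathcal S$ exceeds a profile-dependent multiple of $d^2$. For growth of order $p\ge1$, this error is $(d^2/\mathcal S)^{(\beta-1)/(2(\beta+p-2))}$. In particular, the Polyak–Tsybakov rate does not require a continuous objective. For convex objectives in the class, the growth condition is automatic and a known bound on the initial distance replaces the warm start. For $\beta=2$, in contrast, exponentially many evaluations in $d$ can be necessary, even without noise.

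## 1 Introduction

Many problems in simulation and learning take the form

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E[f(x)],\tag{1.1}$$

where $F$ has no closed form and each experiment returns one noisy value $f(x)$. This is the setting of noisy derivative-free optimization (DFO). Its basic question is how accurately the minimizer $x^*$ can be located with $\mathcal S$ evaluations.

The classical methods follow finite-difference (FD) estimates of the gradient (Kiefer and Wolfowitz, 1952; Spall, 1992). Higher-order smoothness reduces their bias (Fabian, 1967). For strongly convex objectives of smoothness $\beta$, the optimal squared error has order $\mathcal S^{-(\beta-1)/\beta}$ (Polyak and Tsybakov, 1990). The dependence on dimension was settled recently. The upper bound $(d^2/\mathcal S)^{(\beta-1)/\beta}$ of Akhavan et al. (2024) is matched by the lower bound of Zhang et al. (2026); see also Loginov et al. (2026). These upper bounds rest on a Taylor expansion of $F$ and on a nondegenerate Hessian.

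Liang et al. (2025) combine a correlation-induced FD estimator (Liang et al., 2024) with adaptive batch sizes and a stochastic line search. Their theory assumes strong convexity and five derivatives. Their largest empirical gains, however, occur on $x^4$ and on a sum of fourth powers of quadratics. These objectives are steep far from the optimum and flat near it, and they lie outside that theory. This raises two questions. What is the best possible rate when the steepness is unknown and changes with the scale? Which smoothness does an optimizer actually need?

We answer them in a model that separates the shape of the level sets from the values assigned to them:

$$F(x)=F^*+\phi(\rho(x)),\qquad \rho=\sqrt G.\tag{1.2}$$

Here $G$ is strongly convex and $\beta$-smooth, with minimum value zero, so $\rho(x)$ is comparable to $\|x-x^*\|$. The *link* $\phi$ is nondecreasing. None of $G$, $\phi$ and $F^*$ is known. The classical problem is $\phi(r)=r^2$. Other links describe kinks, cusps, flat minima and rounded responses.

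Invariance under monotone transforms is a familiar property of methods based on exact comparisons (Stich et al., 2013; Golovin et al., 2020; Richtárik and Mahran, 2026). Under noise, the link determines what a comparison costs. Jamieson et al. (2012) treat noisy comparisons under second-order smoothness. Chen et al. (2026) obtain optimal gradient estimators from comparisons, for smoothness of orders two and three and a smooth response curve. We know of no earlier rate that exploits smoothness of arbitrary order through an unknown nonsmooth link under noise.

Our results assume that $\phi(Ar)\ge2\phi(r)$ for some constant $A$. They are expressed through

$$\Psi(\delta)=\sup\Big\{\frac{\delta\,\phi(r)}{r}:\ \delta\le r\le\delta^{1/(\beta-1)}\Big\},\qquad 0<\delta\le1.\tag{1.3}$$

The paper makes three contributions.

1. *We give an algorithm that uses the smoothness of $G$ and no smoothness of $F$.* Let $\beta>2$, let the noise variance be at most $\sigma^2$, and suppose the class constants and $\sigma$ are known. From a warm start, the algorithm reaches error $O(\delta)$ with $O(d^2\sigma^2/\Psi(\delta)^2)$ evaluations, plus an additive term $O(d^2\log^6(e/\delta))$, at any fixed confidence. It is given neither $\phi$ nor $\delta$.

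2. *We prove a matching lower bound for every growth profile.* The bound holds under Gaussian noise, for a local average of $\phi$ that is disclosed to the optimizer. For convex or concave $\phi$, it holds for $\phi$ itself. For large budgets, ignorance of the link therefore costs only a constant factor in the minimax error.

3. *We show that neither $\beta>2$ nor the warm start can be dropped in general.* Without either one, a staircase link of quadratic growth can force order $2^d$ exact evaluations. For convex $F$, we compute the warm start at a cost independent of the target accuracy.

Section 2 introduces chord extrapolation, and Section 3 describes the algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The appendices contain all proofs.

## 2 Preliminaries

### 2.1 Finite Differences at Flat Minima

Adaptive sampling methods enlarge the batch until the gradient estimate has variance at most $\theta^2\|\nabla F(x)\|^2$. At a flat minimum, this norm condition is expensive.

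**Example 2.1.** Let $F(x)=x^4$, with noise variance $\sigma^2$. Consider a fixed formula $\sum_{i=1}^n c_if(x+t_i)$ with $|t_i|\le1$ that differentiates linear functions exactly. Since $\sum c_it_i=1$, its variance is at least $\sigma^2/n$. The norm condition at $|x|=\delta$ therefore requires $n\ge\sigma^2/(16\theta^2\delta^6)$. Our method, with $\beta=5$, needs only order $\delta^{-7/2}$ evaluations in total.

Higher-order formulas bring a further difficulty. For $F(x)=x^8$ and fixed $h$,

$$\frac{8[F(x+h)-F(x-h)]-[F(x+2h)-F(x-2h)]}{12h}=-160h^6x+O(x^3),$$

which has the wrong sign near the minimizer.

A strictly increasing link changes the value of a central difference, but it does not move its zero. For example, if $G(x)=x^2+x^3$ near the origin, then $F(m+w)=F(m-w)$ at $m=-w^2/2+O(w^4)$, for every such link. This suggests removing the bias from the zeros.

### 2.2 Chord Extrapolation

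Fix a point $x$ and a unit vector $u$, and let $s^*(u)$ minimize $s\mapsto G(x+su)$. Take radii $\rho(x)<r_1<\dots<r_J$, where $J=\lceil(\beta-1)/2\rceil$. The line meets $\{\rho=r_j\}$ at two points $x-a_ju$ and $x+b_ju$, with $a_j,b_j>0$. This chord has midpoint $m_j=(b_j-a_j)/2$ and half-length $w_j=(a_j+b_j)/2$. We interpolate the pairs $(w_j^2,m_j)$ by a polynomial and evaluate it at zero:

$$s^\circ(u)=\sum_{j=1}^J\lambda_jm_j,\qquad \lambda_j=\prod_{l\ne j}\frac{w_l^2}{w_l^2-w_j^2}.\tag{2.1}$$

Formula (2.1) uses only the endpoints, which are the points where $F$ crosses a chosen value. Two randomizations make it effective.

- A random direction gives $s^\circ-s^*$ a root mean square of order $h^{\beta-1}/\sqrt d$, when the radii are separated and of order $h$ (Lemma A.3).
- A random crossing value makes the crossing steep with high probability, however irregular the link is (Lemma A.4).

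**Remark 2.1.** The estimator of Liang et al. (2024) regresses central differences on the squared perturbation. Formula (2.1) applies that idea to their zeros. Such zeros appear in Burkholder's (1956) analysis of the Kiefer–Wolfowitz process, and extrapolating chord midpoints is an old graphical device (Cailletet and Mathias, 1886). Using concentration on the sphere to reduce dimension dependence follows Shamir (2017) and Akhavan et al. (2024).

## 3 Proposed Algorithm

The algorithm receives the budget $\mathcal S$, a failure probability $\alpha\in(0,1/2]$, and the constants $\beta,M,A,\sigma$ of Assumptions 4.1–4.3. It uses a small constant $\eta=\eta(\beta,M,A)\in(0,1)$, fixed in Appendix A.1, and

$$K=2A\sqrt M,\qquad q=1-\frac1{4M^2},\qquad \varepsilon_0=(\eta K^{1-\beta})^{1/(\beta-2)}.$$

We use the median device of Nemirovsky and Yudin (1983). The *median* of several vectors is the one among them that is the center of the smallest ball containing more than half of them. To *boost* a routine that uses $N$ evaluations, we run it independently

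$$L=\lceil8\log(\mathcal S/(\alpha N))\rceil\tag{3.1}$$

times and take the median. If $N>\mathcal S$, or if $NL$ exceeds the remaining budget, the algorithm instead halts and returns its current iterate.

### 3.1 Adaptive Sampling

Suppose the current iterate satisfies $\rho(x)\le\varepsilon\le\varepsilon_0$. A pilot selects the chord length and the batch size together. Call an integer $i\ge1$ *admissible* if $(K^i\varepsilon)^{\beta-1}\le\eta\varepsilon$. The definition of $\varepsilon_0$ makes $i=1$ admissible.

In rounds $n=0,1,2,\dots$, the pilot visits each admissible $i$ and sets $\tau=\sigma2^{-n}K^i$. For $l=i,\dots,i+2J-1$, it computes $\widehat F_l$ by boosting the mean of $\lceil36\sigma^2/\tau^2\rceil$ evaluations at $x+K^l\varepsilon e_1$, where $e_1$ is the first coordinate vector. It stops at the first pair $(n,i)$ for which

$$\widehat F_{i+2j-1}-\widehat F_{i+2j-2}\ge3\tau,\qquad j=1,\dots,J.\tag{3.2}$$

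It then returns

$$h=K^i\varepsilon,\quad W=K^{2J}h,\quad N_0=\eta^{-5}d\,4^n,\quad Y_j=\big(\widehat F_{i+2j-2}+\tau,\ \widehat F_{i+2j-2}+2\tau\big).\tag{3.3}$$

### 3.2 Stochastic Line Search

Put $\xi=\eta\varepsilon/\sqrt d$ and $\bar s=\eta^{-1/4}\varepsilon/\sqrt d$. To locate the crossing of a value $y$ in direction $u$, start from the bracket $[0,W]$. While its length $W'$ exceeds $\xi$, average $\lceil N_0\xi/W'\rceil$ evaluations of $f(x+su)$ at its midpoint $s$. Delete the right quarter of the bracket if the average exceeds $y$, and the left quarter otherwise. Return the final midpoint.

One line search has three steps.

1. Draw $u$ uniformly from the unit sphere and $y_j$ uniformly from $Y_j$, all independently.
2. Locate the crossing of each $y_j$ in the directions $u$ and $-u$. Use the results as $b_j$ and $a_j$ in (2.1), and call the value $\hat s$. Set $\hat s=0$ if a denominator vanishes.
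3. Clip $\hat s$ to $[-\bar s,\bar s]$, and call the result $\tilde s$.

The *direction routine* averages $d\,\tilde s\,u$ over $\lceil d/\eta\rceil$ independent line searches. Its number of evaluations is known before it starts.

> **Algorithm 1: Chord-Based DFO with Constant Step Size**
>
> **Input:** $\mathcal S,\alpha,\beta,M,A,\sigma$ and a starting point $x_0$.
>
> For $k=0,1,2,\dots$, until the budget rule halts the algorithm:
>
> 1. Run the pilot at $x_k$ with $\varepsilon=\varepsilon_k:=q^k\varepsilon_0$.
> 2. Boost the direction routine to obtain $\widehat D_k$.
> 3. Set $x_{k+1}=x_k+\widehat D_k/M$.
>
> **Output:** the last iterate $\hat x$.

## 4 Theoretical Results

For $t>0$, write $t=\ell+\nu$ with $\ell$ an integer and $\nu\in(0,1]$. Let $\|U\|_t$ be the maximum of the supremum norms of $U,DU,\dots,D^\ell U$ and the $\nu$-Hölder constant of $D^\ell U$, all in operator norm. Let $\|U\|_0$ be the supremum norm. Except in Theorem 4.5, $\beta>2$.

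**Assumption 4.1 (Smooth level sets).** Representation (1.2) holds with $\min G=G(x^*)=0$, $\nabla^2G\succeq I$ and $\|\nabla^2G\|_{\beta-2}\le M$, where $M\ge3$.

**Assumption 4.2 (Growth).** The link is nondecreasing, $\phi(0)=0$, and $\phi(Ar)\ge2\phi(r)>0$ for all $r>0$, where $A\ge2$.

**Assumption 4.3 (Noise).** Each evaluation at $x$ is a fresh independent copy of $f(x)$, with mean $F(x)$ and variance at most $\sigma^2$, where $\sigma>0$.

The normalization $\nabla^2G\succeq I$ loses nothing, because the link can absorb a multiple of $G$. Assumption 4.2 allows jumps and plateaus, and puts no upper limit on steepness. The law of the noise may depend on $x$ in any way.

We write $\gamma=\log_A2\in(0,1]$. The letters $c,C$ denote positive constants that depend only on $\beta,M,A$.

**Theorem 4.1 (Convergence and sample complexity).** *Let Assumptions 4.1–4.3 hold and $\rho(x_0)\le\varepsilon_0$. With probability at least $1-\alpha$, every iterate of Algorithm 1 satisfies $\rho(x_k)\le q^k\varepsilon_0$, and*

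$$\|\hat x-x^*\|\le C\delta,\qquad F(\hat x)-F^*\le\phi(C\delta)$$

*for every $\delta\in(0,1]$ such that*

$$\mathcal S\ge C\,d^2\log\frac1\alpha\left(\frac{\sigma^2}{\Psi(\delta)^2}+\log^6\frac e\delta\right).\tag{4.1}$$

The proof is in Appendix A.1. Since $\Psi(\delta)\le2\phi(1)\delta^\gamma$ by Lemma A.1, the first term of (4.1) dominates as $\delta\to0$, uniformly in $d$. On the event of the theorem, only points with $\rho\le1$ are evaluated, so the values of $F$ elsewhere are irrelevant.

The warm start can be computed when the link grows steadily.

**Proposition 4.2 (Distant starting points).** *Let Assumptions 4.1–4.3 hold, and let $\phi(r)/r^\gamma$ be nondecreasing. Suppose we are given a point with $\rho\le R_0$, for a known $R_0\ge1$. A procedure that does not use $\phi$ returns a point with $\rho\le\varepsilon_0$ with probability at least $1-\alpha$, provided its budget is at least*

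$$C\,d^2\log(1/\alpha)\log^2(eR_0)\big(1+\sigma^2/\phi(\varepsilon_0/4)^2\big).$$

*If $F$ is convex, satisfies Assumption 4.1 and has the unique minimizer $x^*$ with value $F^*$, then both conditions on $\phi$ hold with $A=2^{\sqrt M}$.*

Giving half of the budget to this procedure extends Theorem 4.1 to distant starting points, with failure probability $2\alpha$. The proof is in Appendix A.2.

We turn to lower bounds. A particular irregular link can be easier than (4.1) suggests, because a jump can be located very precisely. We therefore use the local average

$$\bar\phi(r)=\int_1^2\phi(tr)\,dt.$$

It satisfies Assumption 4.2 and $\phi(r)\le\bar\phi(r)\le\phi(2r)$.

**Theorem 4.3 (Lower bound).** *Let $\phi$ satisfy Assumption 4.2, and let $\psi=\bar\phi$. If $\phi$ is convex or concave, $\psi=\phi$ is also allowed. Let the noise be $\mathcal N(0,\sigma^2)$, and suppose $\delta\in(0,1]$ and*

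$$\mathcal S\le c\,d^2\sigma^2/\Psi(\delta)^2.$$

*For every randomized adaptive algorithm with $\mathcal S$ evaluations, there is a $G$ as in Assumption 4.1, with $\rho(x_0)\le\varepsilon_0$, such that on $F=\psi(\sqrt G)$,*

$$\mathbb P\big(\|\hat x-x^*\|\ge c\delta\big)\ge1/3.$$

*The algorithm may know $\psi$ and may query anywhere.*

To combine the two bounds, consider all problems that satisfy Assumptions 4.1–4.3 and $\rho(x_0)\le\varepsilon_0$, and whose link is pointwise at least $\phi$. Let $\mathcal R_\phi(\mathcal S)$ be the infimum of the solution errors that an algorithm can guarantee with probability $3/4$ on each of them.

**Corollary 4.4 (Minimax error).** *Let $\phi$ satisfy Assumption 4.2. There is $s_0=s_0(\phi,\sigma,\beta,M,A)$ such that, for all $d\ge1$ and $\mathcal S\ge s_0d^2$,*

$$c\,\delta_{\mathcal S}\le\mathcal R_\phi(\mathcal S)\le C\,\delta_{\mathcal S},\qquad \delta_{\mathcal S}=\inf\Big\{\delta:\ \Psi(\delta)\ge\frac{\sigma d}{\sqrt{\mathcal S}}\Big\}.$$

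*Algorithm 1 with $\alpha=1/4$ attains the upper bound for every such $\phi$.*

The last result shows that $\beta>2$ and the warm start are needed for polynomial dependence on $d$.

**Theorem 4.5 (Exponential barrier).** *For each $\beta\ge2$ there is $c_\beta>0$ with the following property. Let $A\ge4/c_\beta$ and $\phi(r)=A^{2\lceil\log_Ar\rceil}$, so that $r^2\le\phi(r)\le A^2r^2$. Let $\varepsilon=c_\beta$ if $\beta>2$. If $\beta=2$, let $\varepsilon=c_2A^{-j}$ for any integer $j\ge0$. For every algorithm with $N$ exact evaluations, there is a $G$ as in Assumption 4.1, with $\rho(x_0)\le\varepsilon$, such that*

$$\mathbb P\big(\rho(\hat x)\le\varepsilon/4\big)\le(N+1)2^{-d}.$$

For $\beta=2$, the barrier occurs arbitrarily close to the minimizer. For $\beta>2$, it disappears inside a fixed radius. There, level sets of size $h$ determine $x^*$ to within order $h^{\beta-1}\ll h$, which is enough to cross the next plateau. Appendix B proves the last three results.

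## 5 Examples

**Power growth.** Suppose $r^p\le\phi(r)\le br^p$ for constants $p>0$ and $b\ge1$. Assumption 4.2 holds with $A=\max\{2,(2b)^{1/p}\}$. The supremum in (1.3) is attained, up to constants, at the longest chord when $p\ge1$ and at the shortest when $p\le1$. Write $z=\sigma^2d^2/\mathcal S$. For small $z$, the minimax solution error has order

$$z^{\frac{\beta-1}{2(\beta+p-2)}}\quad(p\ge1),\qquad\qquad z^{\frac1{2p}}\quad(p\le1).$$

The optimality gap has the order of its $p$-th power. Table 1 lists the case $\beta=5$.

*Table 1: Minimax orders for $\beta=5$.*

| Minimum | $p$ | Solution error | Optimality gap |
|---|---|---|---|
| Cusp | $1/2$ | $z$ | $z^{1/2}$ |
| Kink | $1$ | $z^{1/2}$ | $z^{1/2}$ |
| Quadratic | $2$ | $z^{2/5}$ | $z^{4/5}$ |
| Quartic | $4$ | $z^{2/7}$ | $z^{8/7}$ |
| Degree eight | $8$ | $z^{2/11}$ | $z^{16/11}$ |

**Nonsmooth objectives.** The case $p=2$ gives the rate of Akhavan et al. (2024) and Zhang et al. (2026), in probability. It also covers the discontinuous function obtained by rounding $G$ up to a power of two. It covers $F=\varphi(G)$ as well, for every convex $\varphi$ with slopes in $[1,2]$. Such an $F$ can have kinks arbitrarily close to $x^*$.

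**Infinitely flat minima.** For $\phi(r)=re^{-1/r}$, we have $\Psi(\delta)=\delta\exp(-\delta^{-1/(\beta-1)})$. The minimax solution error has order $(\log(1/z))^{-(\beta-1)}$.

## 6 Conclusions

We determined the local minimax error of noisy DFO for monotone transforms of strongly convex functions of smoothness $\beta>2$, under one growth condition. The level sets determine the bias, and the link determines the signal. Chord extrapolation uses both optimally, up to constants, without knowing the link.

The constants are not optimized, and we have not tested the algorithm numerically. Assumption 4.1 also makes small level sets nearly ellipsoidal. It covers powers of positive definite quadratics, but not general sums of such powers, including the 64-dimensional test function of Liang et al. (2025). Other limiting shapes are left open.

## Appendix A: Proofs of the Upper Bounds

Since $I\preceq\nabla^2G\preceq MI$ and $\min G=0$,

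$$\|x-x^*\|\le\sqrt2\,\rho(x),\qquad \sqrt2\,\rho\le\|\nabla G\|\le\sqrt{2M}\,\rho,\qquad |\rho(x)-\rho(x')|\le\sqrt{M/2}\,\|x-x'\|.\tag{A.1}$$

For $u$ uniform on the sphere and a unit vector $z$, we have $\mathbb E\langle u,z\rangle^2=1/d$ and $\mathbb E\langle u,z\rangle^4\le3/d^2$. By the Cauchy–Schwarz inequality, every real random variable $Z$ satisfies

$$\|\mathbb E[Zu]\|^2\le\mathbb E[Z^2]/d.\tag{A.2}$$

For $d\ge2$, the Poincaré inequality on the sphere gives, for every odd $C^1$ function $\Delta$,

$$\mathbb E[\Delta(u)^2]\le\sup_{\|u\|=1}\|\nabla\Delta(u)\|^2/(d-1).\tag{A.3}$$

Finally, suppose each of $L$ independent vectors lies within $t$ of a target with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability $e^{-L/8}$. The median's ball then has radius at most $2t$ and contains one of them. Hence

$$\mathbb P(\text{the median is farther than }3t\text{ from the target})\le e^{-L/8}.\tag{A.4}$$

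### A.1 Proof of Theorem 4.1

Until $\eta$ is fixed, the constants $c,C$ do not depend on it, and $\eta$ is taken sufficiently small relative to them.

**Lemma A.1 (Growth of $\Psi$).** *The function $\Psi$ is nondecreasing, and $\Psi(\delta')\ge\frac12(\delta'/\delta)^\gamma\Psi(\delta)$ for $0<\delta\le\delta'\le1$.*

*Proof.* Let $r$ be allowed in (1.3) for $\delta$. Then $r'=\max\{r,\delta'\}$ is allowed for $\delta'$, and $1\le r'/r\le\delta'/\delta$. Since $\phi(r')\ge\phi(r)$, monotonicity follows. Iterating Assumption 4.2 gives $\phi(r')\ge\frac12(r'/r)^\gamma\phi(r)$. Therefore

$$\frac{\delta'\phi(r')}{r'}\ge\frac12\,\frac{\delta'}{\delta}\Big(\frac{r'}r\Big)^{\gamma-1}\frac{\delta\phi(r)}r\ge\frac12\Big(\frac{\delta'}\delta\Big)^\gamma\frac{\delta\phi(r)}r.\qquad\square$$

In Lemmas A.2–A.5, we fix $x$ with $\rho(x)\le\varepsilon\le\varepsilon_0$ and condition on a pilot in which every estimate is within its tolerance $\tau$. Since $K>6$, an admissible scale satisfies $6\varepsilon\le h\le\eta^{1/(\beta-1)}\le1$. Put $c_0=\eta(2K)^{1-\beta}$.

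**Lemma A.2 (Pilot).** *Every round $n$ that the pilot begins satisfies $2^n\le1+20K\sigma/\Psi(c_0\varepsilon)$. If the pilot stops and $y_j\in Y_j$, then the radii $r_j=\inf\{r:\phi(r)\ge y_j-F^*\}$ satisfy*

$$r_1\ge h/2,\qquad r_{j+1}\ge2r_j,\qquad r_J\le W/4.\tag{A.5}$$

*Proof.* Let $\rho_l$ and $F_l$ be the values of $\rho$ and $F$ at $x+K^l\varepsilon e_1$. By (A.1),

$$K^l\varepsilon/2\le\rho_l\le\sqrt M\,K^l\varepsilon\qquad(l\ge1).$$

Thus $\rho_{l+1}\ge A\rho_l$, and $F_{l+1}-F_l\ge\phi(\rho_l)\ge\phi(\rho_i)$ for $l\ge i$. Test (3.2) therefore passes whenever $\phi(\rho_i)\ge5\tau$. Let $Z$ be the maximum of $K^{-i}\phi(\rho_i)$ over admissible $i$. Every round begun then has $2^n\le1+10\sigma/Z$.

Take $r$ with $c_0\varepsilon\le r\le(c_0\varepsilon)^{1/(\beta-1)}$, and the least $i\ge1$ with $K^i\varepsilon\ge2r$. Either $i=1$ or $K^i\varepsilon<2Kr$. In both cases $i$ is admissible and $K^i\le2Kr/(c_0\varepsilon)$. Since $\rho_i\ge r$, we get $Z\ge\Psi(c_0\varepsilon)/(2K)$.

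If (3.2) holds and $l=i+2j-2$, then $F_l<y_j<F_{l+1}$. Hence $\rho_l\le r_j\le\rho_{l+1}$. The bounds on $\rho_l$, together with $K\ge4\sqrt M$, give (A.5). $\square$

We record the geometry of these chords. Let $g(s)=G(x+su)$. Since $r_j\ge2\varepsilon$, (A.1) gives $r_j/(2\sqrt M)\le b_j\le3r_j<W$. Convexity gives, for $s\ge0$ and $s\ne b_j$,

$$\frac{g(s)-r_j^2}{s-b_j}\ge\frac{r_j^2-g(0)}{b_j}\ge\frac{r_j}4.\tag{A.6}$$

In particular $g'(b_j)\ge r_j/4$. The Lipschitz bound in (A.1) gives $b_{j+1}-b_j\ge(r_{j+1}-r_j)/\sqrt M$. The same facts hold for $a_j$. Consequently,

$$ch\le w_j\le Ch,\qquad w_{j+1}-w_j\ge ch,\qquad |\lambda_j|\le C,\qquad |\partial\lambda_j/\partial w_l|\le C/h.\tag{A.7}$$

These bounds persist when the endpoints move by a sufficiently small multiple of $h$. Since $|m_j|\le Ch$ and $\xi\le\eta h$, endpoint errors of at most $\xi$ change (2.1) by at most $C\xi$.

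**Lemma A.3 (Random chords).** *For fixed radii satisfying (A.5),*

$$\mathbb E\big[(s^\circ(u)-s^*(u))^2\big]\le Ch^{2(\beta-1)}/d.$$

*Proof.* **Step 1: the midpoint curve.** For $u\ne0$, define

$$\Gamma(m,w,u)=\frac12\int_{-1}^1g'(m+tw)\,dt.$$

For $w\neq0$, this equals $[g(m+w)-g(m-w)]/(2w)$. It is jointly $C^1$ and even in $w$, and $\partial_m\Gamma\ge\|u\|^2$. Its unique zero $m=\mu(w,u)$ is therefore jointly $C^1$ and even in $w$. Moreover, $\mu(0,u)=s^*(u)$ and $\mu(w_j,u)=m_j$.

Fix a unit $u$, and let a prime on $\mu$ denote the derivative in $w$. Then $\mu'(w)=\Theta(\mu(w),w)$, where

$$\Theta(m,w)=-\int_{-1}^1t\,g''(m+tw)\,dt\Big/\int_{-1}^1g''(m+tw)\,dt.$$

A bound on $\|\cdot\|_t$ is preserved, up to constants, by products and by reciprocals of functions bounded away from zero. It is also preserved by composition with an inner map whose derivative is bounded in $\|\cdot\|_{\max\{t-1,0\}}$. Hence $\|\Theta\|_{\beta-2}\le C$ and $\|\mu'\|_0\le C$. A bound on $\|\mu'\|_t$ then yields one on $\|\mu'\|_{\min\{t+1,\beta-2\}}$. By induction, $\|\mu'\|_{\beta-2}\le C$. Also $|\mu(0)|\le\|\nabla G(x)\|\le Ch$.

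**Step 2: an extrapolation bound.** Write $\Lambda U=\sum_j\lambda_jU(w_j)-U(0)$. This functional annihilates $1,w^2,\dots,w^{2J-2}$. We claim that, for even functions $U$ and $V$,

$$\|U'\|_{\beta-2}\le C,\quad|U(0)|\le Ch,\quad\|V\|_{\beta-2}\le C\quad\Longrightarrow\quad|\Lambda(UV)|\le Ch^{\beta-1}.\tag{A.8}$$

Let $p_U$ and $p_V$ be the Taylor polynomials at zero, of the largest degrees strictly below $\beta-1$ and $\beta-2$, respectively. Both are even and have bounded coefficients. For $|w|\le w_J$,

$$|UV-p_Up_V|\le|U|\,|V-p_V|+|p_V|\,|U-p_U|\le Ch\cdot h^{\beta-2}+Ch^{\beta-1}.$$

The monomials of $p_Up_V$ that $\Lambda$ does not annihilate have degree at least $2J\ge\beta-1$. Together with (A.7) and $h\le1$, this proves (A.8).

Put $\Delta(u)=s^\circ(u)-s^*(u)=\Lambda\mu$. Taking $V=1$ gives $|\Delta|\le Ch^{\beta-1}$, which proves the lemma for $d=1$.

**Step 3: dependence on the direction.** The function $\Delta$ is odd. It is $C^1$ near the sphere, by (A.6) and the implicit function theorem. Let $\partial_z$ denote differentiation in $u$ along a unit vector $z$. Then

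$$\partial_z\Delta=\Lambda(\partial_z\mu)+\sum_l(\partial_zw_l)\,\frac{\partial}{\partial w_l}\sum_j\lambda_j\mu(w_j).\tag{A.9}$$

Differentiating $\Gamma=0$ at fixed $w$ gives $\partial_z\mu=-(P+\mu Q)/H$, where

$$\begin{aligned}
P(w)&=\tfrac12\big\langle\nabla G(x+(\mu+w)u)+\nabla G(x+(\mu-w)u),\,z\big\rangle,\\
Q(w)&=\tfrac12\int_{-1}^1\big\langle\nabla^2G(x+(\mu+tw)u)\,u,\,z\big\rangle\,dt,\\
H(w)&=\tfrac12\int_{-1}^1g''(\mu+tw)\,dt\ \ge1.
\end{aligned}$$

These three functions are even. By Step 1, $P'$, $1/H$ and $Q/H$ are bounded in $\|\cdot\|_{\beta-2}$. Since $\rho(x+s^*u)\le\varepsilon$, we also have $|P(0)|\le Ch$. Applying (A.8) to $(P,1/H)$ and to $(\mu,Q/H)$ bounds the first term of (A.9) by $Ch^{\beta-1}$.

In the second term we may replace $\mu$ by $\mu-p_\mu$, because $\sum_j\lambda_jp_\mu(w_j)=p_\mu(0)$ for all choices of nodes. On $|w|\le w_J$, this remainder is at most $Ch^{\beta-1}$ in absolute value, and its derivative is at most $Ch^{\beta-2}$. By (A.7), the derivative with respect to $w_l$ in (A.9) is at most $Ch^{\beta-2}$. Finally,

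$$|\partial_zb_l|=b_l\,|\langle\nabla G(x+b_lu),z\rangle|\big/g'(b_l)\le Ch,$$

and likewise for $a_l$. Thus $\|\nabla\Delta\|\le Ch^{\beta-1}$, and (A.3) completes the proof. $\square$

**Lemma A.4 (Random levels).** *For every fixed $u$, a line search finds all $2J$ endpoints to within $\xi$ with probability at least $1-C\eta$.*

*Proof.* Every point evaluated has $\rho\le R:=\sqrt M\,W\le Ch$. Let $\nu$ be the image of Lebesgue measure on $[0,R]$ under $F^*+\phi$. The Hardy–Littlewood inequality (Rudin, 1987, Theorem 7.4) states that the set

$$\Big\{y:\ \sup_{t>0}\frac{\nu((y-t,y+t))}{2t}>b\Big\}$$

has Lebesgue measure at most $3R/b$. Take $b=3R/(\eta\tau)$. Since $Y_j$ has length $\tau$, the value $y_j$ avoids this set with probability at least $1-\eta$.

Suppose it does, and let $r\in[0,R]$. Monotonicity shows that $F^*+\phi$ maps the open interval between $r_j$ and $r$ into the closed interval between $y_j$ and $F^*+\phi(r)$. Therefore

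$$|r-r_j|\le2b\,|F^*+\phi(r)-y_j|.$$

For $r\ne r_j$, the two differences have the same sign. Dividing (A.6) by $\rho(x+su)+r_j\le2R$ now gives

$$\frac{F(x+su)-y_j}{s-b_j}\ge\lambda:=\frac{c\eta\tau}h=\frac{c\eta\sigma}{2^n\varepsilon},\qquad s\in[0,W]\setminus\{b_j\}.$$

A bracket of length $W'$ that contains $b_j$ loses it only if $b_j$ lies in the deleted quarter. This requires the sample mean to err by at least $\lambda W'/4$. By Chebyshev's inequality, that has probability at most $16\sigma^2/(N_0\lambda^2\xi W')$. Over all steps, $\sum\xi/W'\le4$. The endpoint is therefore lost with probability at most

$$\frac{64\sigma^2}{N_0\lambda^2\xi^2}\le C\eta.$$

The same argument applies to $-u$. A union bound finishes the proof. $\square$

**Lemma A.5 (Direction).** *Let $D=d\,\mathbb E[s^*(u)u]$. One run of the direction routine has mean squared distance at most $C\sqrt\eta\,\varepsilon^2$ from $D$. If $\|\widehat D-D\|\le\varepsilon/(4M^2)$, then $\rho(x+\widehat D/M)\le q\varepsilon$.*

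*Proof.* We have $s^*(u)=-\langle\nabla G(x),u\rangle/\kappa(u)$, where $\kappa(u)=\int_0^1g''(ts^*)\,dt\in[1,M]$. Hence $\mathbb E[(s^*)^4]\le C\varepsilon^4/d^2$.

Let $\mathcal E$ be the event of Lemma A.4. Clipping is 1-Lipschitz and moves $s^*$ by at most $(s^*)^2/\bar s$. Thus

$$|\tilde s-s^*|\le C\xi+|s^\circ-s^*|+2\bar s\,\mathbf 1_{\mathcal E^c}+(s^*)^2/\bar s.$$

The radii are independent of $u$, so Lemma A.3 applies conditionally on them. Since $h^{\beta-1}\le\eta\varepsilon$, we obtain

$$\mathbb E[(\tilde s-s^*)^2]\le C\sqrt\eta\,\varepsilon^2/d.$$

By (A.2), the squared bias of the routine is at most $C\sqrt\eta\,\varepsilon^2$. Its total variance is at most $d^2\bar s^2/(d/\eta)=\sqrt\eta\,\varepsilon^2$. This proves the first claim.

For the second, write $D=-\Omega\nabla G(x)$, where $\Omega=d\,\mathbb E[uu^\top/\kappa(u)]$ satisfies $I/M\preceq\Omega\preceq I$. Since $\Omega^2\preceq\Omega$,

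$$G(x+D/M)\le G(x)-\frac{\langle\nabla G(x),\Omega\nabla G(x)\rangle}{2M}\le\Big(1-\frac1{M^2}\Big)G(x).$$

Hence $\rho(x+D/M)\le(1-1/(2M^2))\varepsilon$. By (A.1), replacing $D$ by $\widehat D$ adds at most $\varepsilon/(4M^2)$. $\square$

**Completion of the proof.** Fix $\eta$ so small that the lemmas hold and that, by Markov's inequality, one run of the direction routine is within $\varepsilon/(12M^2)$ of $D$ with probability at least $3/4$. Also require $\sqrt M\,K^{2J}\eta^{1/(\beta-1)}\le1$, which keeps the evaluated points in $\{\rho\le1\}$. From now on, constants may depend on $\eta$.

*Probability of failure.* Call a boosted pilot estimate accurate if its error is at most $\tau$. Call a boosted direction accurate if its error is at most $\varepsilon_k/(4M^2)$. As long as all calls are accurate, Lemma A.5 gives $\rho(x_k)\le\varepsilon_k$ by induction.

An unboosted pilot mean is within $\tau/3$ of its target with probability at least $3/4$. By (3.1) and (A.4), given an accurate past, a boosted call with base cost $N$ is inaccurate with probability at most $\alpha N/\mathcal S$. The base costs of the executed calls sum to at most $\mathcal S$. Summing these conditional probabilities shows that all calls are accurate with probability at least $1-\alpha$. We work on this event.

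*Cost.* Put $\ell=\log(e/\delta)$, and let $T\le C\ell$ be the first index with $c_0\varepsilon_T\le\delta$. Consider an iteration $k<T$ that is begun, and let $n_k$ be its last pilot round. There are at most $\ell$ admissible scales. The square roots of the pilot's base costs therefore sum to at most

$$\sum_{n\le n_k}\sum_i2J\,(6\cdot2^nK^{-i}+1)\le C\big(2^{n_k}+(n_k+1)\ell\big)\le C(2^{n_k}+\ell^2).$$

Each crossing costs at most $4N_0+\lceil\log_{4/3}(W/\xi)\rceil$ evaluations, and $W/\xi\le C\sqrt d/\delta$. Hence the direction routine has base cost at most $Cd^2(4^{n_k}+\ell)$.

Lemma A.1 gives $\Psi(c_0\varepsilon_k)\ge\frac12q^{-\gamma(T-1-k)}\Psi(\delta)$. By Lemma A.2, $\sum_k2^{n_k}\le T+C\sigma/\Psi(\delta)$. Thus the calls requested in iterations $k<T$, including any call refused by the budget rule, satisfy

$$\sum\sqrt N\le\Sigma:=Cd\,\big(\sigma/\Psi(\delta)+\ell^3\big).$$

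Condition (4.1) ensures that $\mathcal S\ge400\,\Sigma^2\log(1/\alpha)$. In particular, each $N\le\mathcal S$. Since $\log t\le\sqrt t$, we have $NL\le10N\log(1/\alpha)+8\sqrt{N\mathcal S}$. The total cost of these calls is at most

$$10\,\Sigma^2\log(1/\alpha)+8\,\Sigma\sqrt{\mathcal S}\le\mathcal S.$$

None of them is refused, so $T$ iterations are completed. Hence $\rho(\hat x)\le\varepsilon_T\le\delta/c_0$, and (A.1) and (1.2) give both conclusions. $\square$

### A.2 Proof of Proposition 4.2

Suppose $\rho(x)\le\varepsilon$ with $\varepsilon\ge\varepsilon_0$. Let $\zeta$ be a small constant, and put $w=\zeta\varepsilon$. Until $\zeta$ is fixed, $c$ and $C$ do not depend on it. Let $m_d=\mathbb E|u_1|$. Hölder's inequality and the moment bounds above give $m_d\ge1/\sqrt{3d}$.

For a random $u$, let $S(u)$ be the sign of the mean of $n$ copies of $f(x+wu)-f(x-wu)$. One run averages $S(u)u/m_d$ over $\lceil d/\zeta\rceil$ independent directions.

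First assume $\rho(x)\ge\varepsilon/2$, so that $\|\nabla G(x)\|\ge\varepsilon/2$. Put $z=\nabla G(x)/\|\nabla G(x)\|$, and write

$$\frac{G(x+wu)-G(x-wu)}{2w}=\langle\nabla G(x),u\rangle+\Delta(u).$$

The function $\Delta$ is odd, and both $|\Delta|$ and $\|\nabla\Delta\|$ are at most $Mw$ on the sphere. Thus $\mathbb E\Delta^2\le C\zeta^2\varepsilon^2/d$, by (A.3) when $d\ge2$ and directly when $d=1$. We also have the standard bound $\mathbb P(|\langle z,u\rangle|\le t/\sqrt d)\le Ct$. With probability at least $1-C\sqrt\zeta$, therefore,

$$|\langle\nabla G(x),u\rangle|\ge2\varepsilon\sqrt{\zeta/d},\qquad|\Delta(u)|\le\varepsilon\sqrt{\zeta/d}.$$

For small $\zeta$, the values $\rho_\pm=\rho(x\pm wu)$ lie in $[\varepsilon/4,2\varepsilon]$. On the event above, $\rho_+-\rho_-$ has the sign of $\langle z,u\rangle$, and $|\log(\rho_+/\rho_-)|\ge c\zeta^{3/2}/\sqrt d$. Monotonicity of $\phi(r)/r^\gamma$ gives

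$$|\phi(\rho_+)-\phi(\rho_-)|\ge\gamma\,\phi(\varepsilon_0/4)\,|\log(\rho_+/\rho_-)|.$$

If $n\ge\zeta^{-4}d\sigma^2/\phi(\varepsilon_0/4)^2$, Chebyshev's inequality now yields

$$\mathbb P\big(S(u)\ne\operatorname{sign}\langle z,u\rangle\big)\le C\sqrt\zeta.$$

Since $\mathbb E[\operatorname{sign}\langle z,u\rangle\,u]=m_dz$, (A.2) bounds the squared bias of a run by $C\sqrt\zeta$. Its variance is at most $3\zeta$. Fix $\zeta$ so that a run is within $1/12$ of $z$ with probability at least $3/4$. The median $\hat z$ of $L_0$ runs is then within $1/4$ of $z$, except with probability $e^{-L_0/8}$.

Set $x'=x-\varepsilon\hat z/(4M\|\hat z\|)$, with $x'=x$ if $\hat z=0$. If the median is accurate, then $\langle z,\hat z\rangle\ge\|\hat z\|/2$, and

$$G(x')\le\varepsilon^2-\frac{\varepsilon^2}{16M}+\frac{\varepsilon^2}{32M}.$$

If instead $\rho(x)<\varepsilon/2$, then $\rho(x')\le3\varepsilon/4$ for every $\hat z$, by (A.1). In both cases $\rho(x')\le(1-1/(64M))\varepsilon$.

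Starting from $\varepsilon=R_0$, we reach $\varepsilon_0$ after a known number $T_0\le C\log(eR_0)$ of steps. Take $L_0=\lceil8\log(T_0/\alpha)\rceil$, and let $n$ be the largest integer for which $2n\lceil d/\zeta\rceil L_0T_0$ fits the budget. The stated budget makes $n$ large enough, and a union bound proves the first claim.

For the second claim, let $\varrho(s)=\rho(x^*+su)$, which is an increasing bijection of $[0,\infty)$. Convexity of $F$ makes $\phi(\varrho(s))/s$ nondecreasing. By (A.1), $s\varrho'(s)/\varrho(s)\le\sqrt M$, so $s/\varrho(s)^{1/\sqrt M}$ is nondecreasing. Multiplying shows that $\phi(r)/r^{1/\sqrt M}$ is nondecreasing. Uniqueness of the minimizer gives $\phi(r)>0$ for $r>0$. Assumption 4.2 follows with $A=2^{\sqrt M}$. $\square$

## Appendix B: Proofs of the Lower Bounds

Translate so that $x_0=0$. We adapt the radial cutoff family of Zhang et al. (2026). Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $\|v\|\le\varepsilon\le h\le1$, define

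$$G_v(x)=\|x\|^2+\big(\|v\|^2-2\langle v,x\rangle\big)\,\chi(\|x\|^2/h^2),\qquad\rho_v=\sqrt{G_v}.$$

The second term has the form $\varepsilon h\,\Phi(x/h)$. The derivatives of $\Phi$ are bounded in operator norm independently of $d$ and $v$. So the $i$-th derivative of this term is $O(\varepsilon h^{1-i})$. Interpolating between consecutive orders gives

$$\|\nabla^2G_v-2I\|_{\beta-2}\le C_\beta\,\varepsilon h^{1-\beta}\qquad(\beta\ge2).$$

Put $c_\beta=\min\{1/16,1/C_\beta\}$, and assume $\varepsilon\le c_\beta h^{\beta-1}$. Then $G_v$ satisfies Assumption 4.1, with minimizer $v$ and $\rho_v(0)=\|v\|$. Since $G_v(x)$ is a convex combination of $\|x\|^2$ and $\|x-v\|^2$,

$$\big|\rho_v(x)-\|x\|\big|\le\varepsilon,\qquad \rho_v(x)=\|x-v\|\ \text{ if }\|x\|\le2\varepsilon,\qquad\rho_v(x)=\|x\|\ \text{ if }\|x\|\ge h.\tag{B.1}$$

Call $x$ a *hit* if $\|x-v\|\le\varepsilon/4$. By (B.1), this is equivalent to $\rho_v(x)\le\varepsilon/4$.

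### B.1 Proof of Theorem 4.3

Take $h=\delta^{1/(\beta-1)}/4$ and $\varepsilon=\min\{\varepsilon_0,c_\beta4^{1-\beta}\}\,\delta$. Write $\Psi=\Psi(\delta)$ and $F_v=\psi(\rho_v)$.

In each allowed case, $\psi$ is locally Lipschitz on $(0,\infty)$, with $\psi(r)\le\phi(2r)$ and $r\psi'(r)\le2\phi(2r)$ almost everywhere. For $\bar\phi$, this follows from $r\bar\phi(r)=\int_r^{2r}\phi$. For convex or concave $\phi$, it follows by comparing $\phi'$ with a secant.

Let $r\in[\varepsilon/8,2h]$. If $2r\ge\delta$, then (1.3) gives $\varepsilon\phi(2r)/r\le2\Psi$. Otherwise $\varepsilon\phi(2r)/r\le8\phi(\delta)\le8\Psi$. Since also $6\varepsilon\le\delta$,

$$\psi\text{ is }(16\Psi/\varepsilon)\text{-Lipschitz on }[\varepsilon/8,2h],\qquad0\le\psi\le\Psi\text{ on }[0,3\varepsilon].\tag{B.2}$$

We may assume that the algorithm makes exactly $\mathcal S\ge1$ queries. Choose an absolute constant $d_0$ such that $(d+1)e^{-d/15}\le e^{-d/20}$ and $\log2\le d/80$ for all $d\ge d_0$.

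**Case $d<d_0$.** Compare $v$ and $-v$, with $\|v\|=\varepsilon$. By (B.1) and (B.2), $|F_v-F_{-v}|\le32\Psi$ everywhere. The Kullback–Leibler (KL) divergence between the two transcripts is at most $512\,\mathcal S\Psi^2/\sigma^2$. If the constant in the budget condition is small, Pinsker's inequality bounds their total variation distance by $1/3$. No point is a hit for both $v$ and $-v$. For one of them, the output therefore misses with probability at least $1/3$.

**Case $d\ge d_0$.** Queries near $v$ can be much more informative than the others, so we count them separately.

*A reference experiment.* Let $v$ be uniform on $\{\pm\varepsilon/\sqrt d\}^d$. Let $\omega_1,\dots,\omega_d$ be independent random signs, and put $z_i=(1+\omega_i)v_i$. For a query $x$, let $R=\max\{\|x\|,\varepsilon\}$. Define $\tilde\rho_z(x)>0$ by letting its square be the projection of

$$\|x\|^2+\big(\varepsilon^2-2\langle z,x\rangle\big)\chi(\|x\|^2/h^2)$$

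onto $[R^2/64,4R^2]$. Under $\mathbb P$, the Gaussian responses have mean $F_v(x)$. Under $\mathbb Q$, they have mean $\widetilde F_z(x)=\psi(\tilde\rho_z(x))$. The law of $v$, $\omega$ and the algorithm's random seed is the same under both.

The two means agree when $\|x\|\ge h$. If $x$ is a hit, both lie in $[0,\Psi]$ by (B.2). If $\|x\|<h$ and $x$ is not a hit, then (B.1) gives $\rho_v(x)\in[R/8,2R]$. In that case

$$|\rho_v(x)-\tilde\rho_z(x)|\le8\,|\langle v-z,x\rangle|/R.$$

For fixed $v$ and $x$, we have $\mathbb E_\omega\langle v-z,x\rangle^2=\varepsilon^2\|x\|^2/d$. By (B.2),

$$\mathbb E_\omega\big[(F_v(x)-\widetilde F_z(x))^2\big]\le2^{14}\,\Psi^2/d\qquad\text{if }x\text{ is not a hit}.\tag{B.3}$$

*The divergence.* Let $m=\lceil\mathcal S/d\rceil$. Record the responses until the $m$-th hit is queried, omitting the response to that query. If there is no $m$-th hit, record them all. Let $\mathcal E$ be the event that at least $m$ queries are hits or the output is a hit. It is determined by $v$, the seed and the record.

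Under $\mathbb P$, the signs $\omega$ are independent of $v$ and the whole transcript. Apply the chain rule to the joint law of $v$, $\omega$, the seed and the record. By (B.3),

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{2^{14}\mathcal S\Psi^2/d+(m-1)\Psi^2}{2\sigma^2}\le\frac{2^{14}\mathcal S\Psi^2}{d\sigma^2}\le\frac d{80},$$

provided the constant in the budget condition is small enough.

*Hits are rare under $\mathbb Q$.* Run the algorithm to the end under $\mathbb Q$, and let $x$ be any one of its queries or its output. Given $z$ and $x$, the coordinates $v_i$ with $z_i=0$ have independent uniform signs. The number of indices with $z_i=0$ and $x_iv_i\le0$ therefore stochastically dominates a $\mathrm{Binomial}(d,1/4)$ variable.

Each such index contributes at least $\varepsilon^2/d$ to $\|x-v\|^2$, so a hit allows at most $d/16$ of them. Hoeffding's inequality gives $\mathbb Q(x\text{ is a hit})\le e^{-d/15}$. By Markov's inequality,

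$$\mathbb Q(\mathcal E)\le(\mathcal S/m+1)\,e^{-d/15}\le e^{-d/20}.$$

The data-processing inequality gives

$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2\le\frac d{40}.$$

Hence $\mathbb P(\mathcal E)\le1/2$. For some $v$, the output is farther than $\varepsilon/4$ from $v$ with probability at least $1/2$. $\square$

### B.2 Proof of Corollary 4.4

Put $t=\sigma d/\sqrt{\mathcal S}$. The function $\Psi$ is positive, and by Lemma A.1 it is nondecreasing with $\Psi(0+)=0$. Thus $\delta_{\mathcal S}>0$, and $\delta_{\mathcal S}\to0$ as $t\to0$. For small $t$,

$$\Psi(\delta_{\mathcal S}/2)<t\le\Psi(2\delta_{\mathcal S}).$$

For $b\ge2$ with $b\delta_{\mathcal S}\le1$, Lemma A.1 gives

$$\Psi(b\delta_{\mathcal S})\ge\tfrac12(b/2)^\gamma t,\qquad\Psi(\delta_{\mathcal S}/b)\le2(2/b)^\gamma t,\qquad(2\delta_{\mathcal S})^\gamma\ge\frac t{2\phi(1)}.$$

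The last inequality shows that $\log^6(e/\delta_{\mathcal S})=o(\mathcal S/d^2)$ as $\mathcal S/d^2\to\infty$. Fix a large $b=b(\beta,M,A)$, and then take $s_0$ large.

Condition (4.1) now holds at $\delta=b\delta_{\mathcal S}$. It holds for every link above $\phi$, since $\Psi$ increases with the link. This gives the upper bound. Theorem 4.3 applies at $\delta=\delta_{\mathcal S}/b$ with the link $\bar\phi\ge\phi$, and gives the lower bound. $\square$

### B.3 Proof of Theorem 4.5

Take $h=1$ if $\beta>2$, and $h=A^{-j}$ if $\beta=2$. Then $\varepsilon=c_\beta h^{\beta-1}=c_\beta h$ and $h/A\le\varepsilon/4$.

Let $\mathcal V$ be a maximal subset of $\{\|v\|\le\varepsilon\}$ whose pairwise distances exceed $\varepsilon/2$. The balls of radius $\varepsilon/2$ around its points cover $\{\|v\|\le\varepsilon\}$, so $|\mathcal V|\ge2^d$. Any point is a hit for at most one $v\in\mathcal V$.

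Convexity of $G_v$ and (B.1) give $\rho_v\le h$ on $\{\|x\|\le h\}$. A point of this ball that is not a hit has $\rho_v\in(h/A,h]$, and $\phi$ is constant on that interval. Hence, at every point that is not a hit,

$$\phi(\rho_v(x))=F_\circ(x):=\phi\big(\max\{\|x\|,h\}\big),$$

which does not depend on $v$.

Fix the algorithm's seed and run it on $F_\circ$. Its $N$ queries and its output contain a hit for at most $N+1$ elements of $\mathcal V$. For every other $v$, the run on $\phi(\rho_v)$ is identical, and its output is not a hit. Averaging over the seed and over $\mathcal V$ yields a $v$ whose success probability is at most $(N+1)2^{-d}$. $\square$
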